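# Sharp Constants for Dependence-Aware FDR Bounds in Two-Sided Gaussian Mean Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted Benjamini–Hochberg (BH) methods control the false discovery rate (FDR) of correlated two-sided $z$-tests through a lower bound $\tau$ on the conditional variances $1-R_i^2$. This paper determines how much such a bound can deliver. Let $\pi_0$ be the proportion of true nulls among $d$ tests. For fixed $\alpha,\tau\in(0,1)$ and $d\to\infty$, we find the worst ratio of the FDR of BH to $\pi_0\alpha$, with its leading constant, in three models. The ratio is $(1-\tau)\log d$ under positive left-tail dependence of the shifted null $p$-values. It is $\kappa_d=\{(1-\tau)\log d/(\pi\tau)\}^{1/2}$ when each null statistic has an independent Gaussian residual of variance $\tau$. It is $\kappa_d/2$ for jointly Gaussian statistics with conditional variances at least $\tau$ and smallest eigenvalue at least a fixed $\lambda\in(0,\tau]$. In the first two models, no valid procedure can contain BH with an asymptotically smaller correction. The third result allows any number of latent factors, and its extremal examples have $\pi_0\to0$.

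## 1 Introduction

Large studies rarely produce independent test statistics, and the direction of an effect is rarely known in advance. Much applied multiple testing therefore involves correlated two-sided tests. The method of Benjamini and Hochberg (1995) has FDR equal to $\pi_0\alpha$ under independence. Under arbitrary dependence this value can be inflated by the factor $\sum_{r\le d}1/r$, and no more (Benjamini and Yekutieli, 2001; Guo and Rao, 2008).

One line of research uses the covariance matrix to avoid this penalty, through conditional calibration (Fithian and Lei, 2022) or shifted $p$-values (Sarkar and Zhang, 2025). Ghosh and Sarkar (2025) traced the validity of shifting to positive left-tail dependence under the null (PLTDN), and derived the generalized shifted BH (GSBH) methods. Their argument bounds each true null's contribution to the FDR using only its conditional variance $\tau_i=1-R_i^2$. For BH itself, with all $\tau_i=\tau$, it gives an inflation bound of $d^{1-\tau+o(1)}$ (Ghosh and Sarkar, 2026, Theorem 3.1).

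A second line studies worst cases. Dobriban (2026) showed that two-sided Gaussian BH can exceed its level. Lei (2026) found the exact leading inflation as $\alpha\to0$ in one-factor models. Wei (2026) extended this to a fixed or slowly growing number of factors, and obtained orders of magnitude under an eigenvalue bound and a signal budget. Building on Su (2018), Wei also proved that $\mathrm{FDR}\le e\pi_0\alpha\log\{1/(\pi_0\alpha)\}$ for jointly Gaussian nulls when $e\pi_0\alpha<1$. Li and Zhang (2026) gave sharp bounds for conditionally independent $p$-values with an unrestricted common conditional null law.

The present paper asks what the best bound in terms of $\tau$ is. The proof of Ghosh and Sarkar (2025) passes from joint normality to a Gaussian residual, and from there to PLTDN. We find the answer at each of these stages, for fixed $\alpha$ and $\tau$ as $d\to\infty$.

| Assumption | Worst value of $\mathrm{FDR}/(\pi_0\alpha)$ for BH |
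|---|---|
| PLTDN after shifting by $\tau$ | $\sim(1-\tau)\log d$ |
| Gaussian residuals of variance $\tau$ | $\sim\kappa_d=\sqrt{(1-\tau)\log d/(\pi\tau)}$ |
| Joint normality, all $\tau_i\ge\tau$, $\lambda_{\min}(\Sigma)\ge\lambda$ for a fixed $\lambda\in(0,\tau]$ | $\sim\kappa_d/2$ |

The upper bound in the second row follows from inequality (3.6) of Wei (2026). We show that it is asymptotically exact in that model and twice too large in the third. Lei and Wei found a similar halving for few factors as $\alpha\to0$. Here the number of factors is unrestricted, and we handle this with a new anti-concentration lemma (Lemma 4).

The next section fixes the three models and settles the first. Sections 3 and 4 settle the other two. Section 3 also identifies a sense in which GSBH cannot be improved.

## 2 Methodological Foundation

Consider statistics $X_1,\dots,X_d$, with $X_i\sim N(0,1)$ for $i$ in the nonempty set $I_0$ of true nulls. Let $p(y)=2\bar\Phi(y)$ and $P_i=p(|X_i|)$. Fix $\tau\in(0,1)$, and write
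$$\rho=1-\tau,\qquad L=\sqrt{2\log d},\qquad h=\phi/\bar\Phi .$$
Limits are taken as $d\to\infty$. Standard facts used below are collected in Result 1 of Appendix A.

The step-up test with constants $0<c_1\le\dots\le c_d<1$ rejects the hypotheses with the $\max\{r:P_{(r)}\le c_r\}$ smallest $p$-values, and none if there is no such $r$. Put $z_r=p^{-1}(c_r)$. BH at level $\alpha$ has $c_r=r\alpha/d$.

**Lemma 1.** *Let $R_i=\max\{r:\#\{j\ne i:P_j\le c_r\}\ge r-1\}$. Then $\mathrm{FDR}=\sum_{i\in I_0}\mathrm{FDR}_i$, where*
$$\mathrm{FDR}_i=E\frac{\mathbb 1(P_i\le c_{R_i})}{R_i}
=c_1+\sum_{r=1}^{d-1}\left\{\frac{\Pr(P_i\le c_{r+1},R_i>r)}{r+1}-\frac{\Pr(P_i\le c_r,R_i>r)}{r}\right\}.$$

These are the usual leave-one-out formulas (Sarkar, 2002; Ghosh and Sarkar, 2025, Lemma 1). From here on $R_i$ denotes this rank, and $\tau_i=1/(\Sigma^{-1})_{ii}$.

The shifted $p$-value is $\tilde P_i=H^{-1}(P_i)$, where $H(u)=p(\sqrt\tau\,p^{-1}(u))$. With $x=p^{-1}(u)$ we have $H'(u)=\sqrt\tau e^{\rho x^2/2}$. Thus $H$ is concave, and
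$$\frac{uH'(u)}{H(u)}=\frac{\sqrt\tau\,h(\sqrt\tau x)}{h(x)}\ge\tau,\quad\text{with limit }\tau\text{ as }u\to0.\tag{1}$$
When no $\tau_i$ is below $\tau$, GSBH with shift $\tau$ is the step-up test with constants
$$c_r^*=H\{rH^{-1}(\alpha/d)\}=r^{\tau+o(1)}\alpha/d .$$

**Condition 1.** We consider three classes of joint laws.

a. *The class $\mathcal P$.* For each $i\in I_0$ and each decreasing set $B$, the ratio $\Pr(\tilde P_i\le u,\ \boldsymbol P_{-i}\in B)/u$ is nonincreasing on $(0,1)$. This is PLTDN.

b. *The class $\mathcal R$.* For each $i\in I_0$ we can write $X_i=W_i+\sqrt\tau\,\xi_i$, where $W_i\sim N(0,\rho)$, and $\xi_i\sim N(0,1)$ is independent of $(W_i,\boldsymbol X_{-i})$.

c. *The class $\mathcal G$.* Here $\boldsymbol X\sim N_d(\boldsymbol\mu,\Sigma)$ and $I_0=\{i:\mu_i=0\}$. The correlation matrix $\Sigma$ has all $\tau_i\ge\tau$ and $\lambda_{\min}(\Sigma)\ge\lambda$, for a fixed $\lambda\in(0,\tau]$.

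For $\lambda=\tau$, the last requirement is simply $\Sigma\succeq\tau I$. Splitting the regression residual of $X_i$ into two independent parts gives $\mathcal G\subset\mathcal R$. In $\mathcal R$, given $W_i=w$ and $\boldsymbol X_{-i}$, the density of $\tilde P_i$ is proportional to $\cosh\{wp^{-1}(u)/\sqrt\tau\}$, which is nonincreasing. Hence $\mathcal R\subset\mathcal P$, and Theorem 1 of Ghosh and Sarkar (2025) shows that GSBH has $\mathrm{FDR}\le\pi_0\alpha$ on all three classes.

For a class $\mathcal C$, let $K_d(\mathcal C)$ be the supremum over $\mathcal C$ of $\mathrm{FDR}/(\pi_0\alpha)$ for BH at level $\alpha$.

Our global-null examples apply the construction of Hommel (1983) and Guo and Rao (2008) to latent variables.

**Lemma 2.** *Let $Q$ be a probability law, let $B_1,\dots,B_k$ be disjoint sets, and let $n_1,\dots,n_k\in\{1,\dots,d\}$. Put $\Lambda=\sum_l dQ(B_l)/n_l$. There is an exchangeable $d$-vector with marginals $Q$ such that, with probability at least $\min(1,\Lambda)$, some $B_l$ contains at least $n_l$ coordinates.*

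*Proof.* Select the index $l$ with probability $dQ(B_l)/\{n_l\max(1,\Lambda)\}$, and no index with the remaining probability. Given $l$, draw a uniformly chosen set of $n_l$ coordinates from $Q(\cdot\mid B_l)$. This assigns to each coordinate the measure $Q(\cdot\cap\bigcup_lB_l)/\max(1,\Lambda)\le Q$. Draw every unchosen coordinate from the normalized remainder of $Q$. ∎

The first theorem interpolates between the independence bound ($\tau\to1$) and the Benjamini–Yekutieli bound ($\tau\to0$).

**Theorem 1.** *Let*
$$\gamma_d=1+\sum_{r=1}^{d-1}\frac1{r+1}\left[1-\frac1{r\{(1+1/r)^{1/\tau}-1\}}\right]=(1-\tau)\log d+O(1).$$

*(i) $K_d(\mathcal P)\le\gamma_d$ for all $d$ and $\alpha$. For fixed $\alpha$, $K_d(\mathcal P)\sim\gamma_d$.*

*(ii) For any levels $q=q_d\in(0,1)$, there are global-null laws in $\mathcal P$ under which BH at level $q$ makes a rejection with probability at least $\{1-o(1)\}\min(1,q\gamma_d)$.*

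*Proof.* Let $f=\Pr(P_i\le c_r,R_i>r)$ and $f+\delta=\Pr(P_i\le c_{r+1},R_i>r)$, so that $0\le\delta\le\alpha/d$. By PLTDN and (1),
$$f+\delta\le f\,\frac{H^{-1}(c_{r+1})}{H^{-1}(c_r)}\le f(1+1/r)^{1/\tau}.$$
The $r$th summand in Lemma 1 equals $(\delta-f/r)/(r+1)$. It is therefore at most $\alpha/d$ times the $r$th summand of $\gamma_d$, which is nonnegative. This proves the upper bound.

For the lower bounds we use Khinchine's representation of a decreasing density. Let $\Theta$ have distribution function $H(a)-aH'(a)$ on $(0,1)$, with its remaining mass at 1. If $U$ is an independent uniform variable, then $\Theta U$ has density $H'$.

Put $a_r=H^{-1}(rq/d)$ and $B_r=(a_{r-1},a_r]$. Summation by parts, with (1) applied to the ranks $r\le d/\log d$, gives
$$\Lambda:=d\sum_{r=1}^d\frac{\Pr(\Theta\in B_r)}r\ \ge\ q\sum_{r<d}\frac{1-a_rH'(a_r)/H(a_r)}{r+1}\ \ge\ \{1-o(1)\}q\rho\log d .$$

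For (ii), take $(\Theta_i)$ from Lemma 2 with $n_r=r$, and set $\tilde P_i=\Theta_iU_i$ with independent uniforms $U_i$. Each $\tilde P_i$ has a concave distribution function given the others, so the law is in $\mathcal P$. BH makes a rejection whenever $r$ of the $\Theta_i$ lie in $B_r$.

For (i), take $q=\alpha$ and a single true null with $\tilde P_1=\Theta U$. When $\Theta\in B_r$, set $r-1$ of the other $p$-values equal to $c_1$. Set all remaining $p$-values equal to 1. Then $\mathrm{FDR}\ge\Lambda/d$ and $\pi_0=1/d$. ∎

## 3 Two-Sided Testing with Gaussian Residuals

Theorem 1 is the limit of any argument that uses PLTDN alone. The Gaussian residual carries more information. Write
$$G_v(y\mid w)=\bar\Phi\left(\frac{y-w}{\sqrt v}\right)+\bar\Phi\left(\frac{y+w}{\sqrt v}\right).$$

**Theorem 2.** *For every step-up test, with $W\sim N(0,\rho)$,*
$$\sup_{\mathcal R}\frac{\mathrm{FDR}}{\pi_0}=d\,E\max_{r\le d}\frac{G_\tau(z_r\mid W)}r .$$
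*A step-up test with $c_1=\alpha/d$ has $\mathrm{FDR}\le\pi_0\alpha$ throughout $\mathcal R$ if and only if $c_r\le c_r^*$ for all $r$.*

*Proof.* Conditioning on $(W_i,\boldsymbol X_{-i})$ in Lemma 1 gives
$$\mathrm{FDR}_i=E\{G_\tau(z_{R_i}\mid W_i)/R_i\},\tag{2}$$
which proves the upper bound. It is attained with one true null. Set the other $p$-values to $c_1$ or 1, as functions of $W_1$, so that $R_1$ is a maximizing rank.

Now let $c_1=\alpha/d$. Since $dE\,G_\tau(z_1\mid W)=\alpha$, continuity shows that the supremum is at most $\alpha$ exactly when $G_\tau(z_r\mid w)\le rG_\tau(z_1\mid w)$ for all $r$ and $w$. At $w=0$ this reads $H^{-1}(c_r)\le rH^{-1}(c_1)$, that is, $c_r\le c_r^*$. That inequality implies the others, because the distribution function of $\tilde P_i$ given $W_i=w$ is concave. ∎

Thus GSBH is the largest step-up test with this guarantee that starts at the Bonferroni constant. Lowering the first constant by a factor of order $\sqrt{\log d}$ allows the growth rate $r^{\tau+o(1)}$ to be replaced by $r$, as we now show.

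Put $S_i=W_i/\rho$ and $\sigma^2=\tau/\rho$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, so that $\kappa_d=L\phi_\sigma(0)$. The difference $S_i-X_i$ has density $\phi_\sigma$ and is independent of $X_i$. Let $V_y$ be a standard normal variable conditioned to exceed $y$, coupled as in Result 1(ii). If $f_S$ is the $N(0,1/\rho)$ density, the density of $S_i$ given $|X_i|\ge y$ is
$$k_y(s)=f_S(s)\frac{G_\tau(y\mid\rho s)}{p(y)}=\tfrac12E\{\phi_\sigma(s-V_y)+\phi_\sigma(s+V_y)\}\le\phi_\sigma(0).\tag{3}$$
Since $V_y-y$ decreases to zero,
$$\sup_{y\ge0}\left|k_y(s)-\tfrac12\phi_\sigma(y-|s|)\right|\to0\quad\text{as }|s|\to\infty.\tag{4}$$
For BH, write $T_i=z_{R_i}$. Then (2) becomes
$$\mathrm{FDR}_i=\frac\alpha d\int E\{k_{T_i}(s)\mid S_i=s\}\,ds.\tag{5}$$
The inflation therefore measures the range of values of $S_i$ over which the threshold $T_i$ stays close to $|S_i|$.

**Theorem 3.** *(i) For all $d$ and $\alpha$,*
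$$K_d(\mathcal R)\le1+\phi_\sigma(0)(z_1-z_d)\le1+\kappa_d .$$
*For fixed $\alpha$, $K_d(\mathcal R)\sim\kappa_d$.*

*(ii) For any levels $q=q_d\in[(\log d)^{-2},1)$, there are global-null laws in $\mathcal R$ under which BH at level $q$ makes a rejection with probability at least $\{1-o(1)\}\min(1,q\kappa_d)$.*

*Proof.* (i) By Theorem 2, $K_d(\mathcal R)=\int\max_rk_{z_r}(s)\,ds$. The first inequality is (3.6) of Wei (2026), whose argument we recall. As $y$ runs over $[z_d,z_1]$, $V_y$ stays in an interval of length at most $z_1-z_d$. The supremum of the corresponding translates of $\phi_\sigma$ integrates to at most $1+\phi_\sigma(0)(z_1-z_d)$. The second inequality holds because $p(z_d+L)\le p(z_d)/d$.

Fix $\varepsilon\in(0,1/2)$, and let
$$J=\{s:\varepsilon L\le|s|\le(1-\varepsilon)L\}.$$
For $s\in J$, some $z_r$ is within $o(1)$ of $|s|$. So (4) gives $K_d(\mathcal R)\ge\{1-2\varepsilon-o(1)\}\kappa_d$, and $\varepsilon$ is arbitrary.

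(ii) Divide $J$ into cells $B_l=\{s:s_l\le|s|<s_l+L^{-2}\}$, discarding an incomplete cell. Put
$$r_l=\lceil dp(s_l)/q\rceil,\qquad n_l=\lceil(1+\varepsilon)r_l/G_\tau(s_l\mid\rho s_l)\rceil .$$
For large $d$ we have $d^\varepsilon\le r_l\le n_l=d^{1+o(1)}e^{-\rho s_l^2/2}\le d$. Take $(S_i)$ from Lemma 2 with $Q=N(0,1/\rho)$, and set $X_i=\rho S_i+\sqrt\tau\xi_i$ with independent standard normal $\xi_i$.

Suppose that $B_l$ contains at least $n_l$ of the $S_i$. Because $G_\tau(y\mid w)$ increases with $|w|$, the number of $|X_i|\ge s_l$ has conditional mean at least $(1+\varepsilon)r_l$. By Chernoff's bound this number is at least $r_l$ with probability $1-o(1)$, and then BH makes a rejection.

Finally, $f_S$ is constant on each cell up to a factor $1+o(1)$. By (3) and (4),
$$\Lambda\sim\frac q{1+\varepsilon}\sum_l2L^{-2}k_{s_l}(s_l)\sim\frac{1-2\varepsilon}{1+\varepsilon}\,q\kappa_d .$$
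Let $\varepsilon\to0$ sufficiently slowly. ∎

Under the global null, the FDR of any procedure is its probability of making a rejection. Theorems 1 and 3 therefore restrict every procedure.

**Corollary 1.** *BH at level $\alpha/\gamma_d$ has $\mathrm{FDR}\le\pi_0\alpha$ on $\mathcal P$. Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $d$ be large. Then any procedure, randomized or not, that makes a rejection whenever BH at level $(1+\varepsilon)\alpha/\gamma_d$ does has $\mathrm{FDR}>\alpha$ under some law in $\mathcal P$. Both statements hold for $\mathcal R$ with $1+\kappa_d$ in place of $\gamma_d$.*

**Remark 1.** At any fixed level, the worst FDR of BH over $\mathcal R$ tends to one, however close $\tau$ is to 1. GSBH remains valid on this class. Hence no nontrivial dimension-free bound for BH follows from the properties that justify GSBH.

## 4 Testing Jointly Gaussian Means

Under joint normality, every conditional mean moves linearly with $S_i$. We show that the threshold can then follow $|S_i|$ over the whole positive range of $S_i$, but never over more than half of the two-sided range.

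**Theorem 4.** *For fixed $\alpha\in(0,1)$ and $0<\lambda\le\tau<1$,*
$$K_d(\mathcal G)\sim\frac{\kappa_d}2=\frac12\sqrt{\frac{(1-\tau)\log d}{\pi\tau}} .$$
*This value is attained asymptotically with $\Sigma\succeq\tau I$ and any prescribed number $d_0\in[1,d^\tau]$ of true nulls.*

Fix a true null $i$, and write $S=S_i$, $T=T_i$, $A=1/\alpha$ and $N(y)=\#\{j\ne i:|X_j|\ge y\}$. The threshold $T$ is the smallest $z_r$ with $N(z_r)\ge r-1$, and $r=Adp(z_r)$. Consequently,
$$N(T)\ge Adp(T)-1,\qquad N(y)\le Adp(y)\quad(0\le y\le T).\tag{6}$$
Fix $\varepsilon\in(0,1/2)$, and define $J$ as before. For large $d$ we have $dp(y)\ge d^\varepsilon$ whenever $y\le(1-\varepsilon)L+\sqrt L$.

### 4.1 The Lower Bound

Loading the signals against the null factor is an idea of Dobriban (2026) and Lei (2026). To cover the whole range of thresholds we use a small loading. We place the remaining variance in group effects whose maximum is nearly deterministic.

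Set $b=\rho\varepsilon/2$, $v=\rho-b^2/\rho$, $M=\lceil L\rceil$ and $u=\sqrt{2v\log M}$. Take independent variables
$$S\sim N(0,1/\rho),\quad Y_1,\dots,Y_M\sim N(0,v),\quad \xi_j\sim N(0,1),\quad \nu_j\sim N(0,(1+b)^2-\tau).$$
Divide the indices $j>d_0$ into $M$ nearly equal groups, and let $k(j)$ be the group of $j$. Define
$$X_j=\begin{cases}\rho S+\sqrt\tau\xi_j,& j\le d_0,\\ \nu_j-u+Y_{k(j)}-bS+\sqrt\tau\xi_j,& j>d_0,\ \nu_j\ge2bL,\\ d^{-1}+\xi_j,& j>d_0,\ \nu_j<2bL.\end{cases}$$
Call coordinates of the second kind *loaded*. For large $d$ and each value of $(\nu_j)$, this is a Gaussian model with unit variances, $\Sigma\succeq\tau I$, and exactly $d_0$ true nulls. It suffices to bound its FDR averaged over $(\nu_j)$.

With probability tending to one, $|\max_kY_k-u|\le b\varepsilon/2$ and $\min_kY_k\ge-2u$. Condition on such values of the $Y_k$ and on $S=s\in J$ with $s>0$. The $X_j$ are then independent. Write $Z_j=(\nu_j+\sqrt\tau\xi_j)/(1+b)\sim N(0,1)$. The following estimates are uniform in the conditioning values.

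*The threshold exceeds $s-\varepsilon$.* Let $z_d\le y\le s-\varepsilon$. The contributions to $EN(y)$ are as follows.

- By (3), the other nulls contribute $O(d^\tau e^{\rho s^2/2})p(y)=o(dp(y))$.
- Coordinates of the third kind contribute at most $\{1+o(1)\}dp(y)$.
- A loaded $X_j\ge y$ requires $Z_j\ge y+b(s-y)/4$. This has probability $o(p(y))$, because $y(s-y)\to\infty$.
- Given $\nu_j$, a loaded coordinate has mean at least $bL-3u\ge0$. So the probability that $j$ is loaded and $X_j\le-y$ is at most $\Pr(\nu_j\ge2bL)p(y)=o(p(y))$.

Hence $EN(z_r)\le\{\alpha+o(1)\}r$ whenever $z_r\le s-\varepsilon$, and all such ranks exceed $d^\varepsilon$. Chernoff's bound and a union bound give $T>s-\varepsilon$ with probability $1-o(1)$.

*The threshold is at most $s+2\varepsilon$.* Choose $z_r\in[s+\varepsilon,s+2\varepsilon]$. In the group with the largest $Y_k$, a loaded coordinate is at least $z_r$ if $Z_j\ge z_r-b\varepsilon/4$. Given such a $Z_j$, the variable $\nu_j$ is normal with mean at least $\rho Z_j\ge2bL$. So $j$ is loaded with conditional probability at least $1/2$. Therefore
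$$EN(z_r)\ge\frac d{4M}\bar\Phi(z_r-b\varepsilon/4)\ge2r$$
for large $d$, since the shift by $b\varepsilon/4$ gains a factor exponential in $L$. Thus $T\le z_r$ with probability $1-o(1)$.

By (4) and (5), the averaged ratio $\mathrm{FDR}/(\pi_0\alpha)$ is at least $\{1-2\varepsilon-o(1)\}L\phi_\sigma(2\varepsilon)/2$. Letting $\varepsilon\to0$ proves the lower bound.

### 4.2 The Upper Bound

Both $\Sigma-\tau e_ie_i'$ and $\Sigma-\lambda I$ are positive semidefinite. Hence so is $\Sigma-(1-\delta)\tau e_ie_i'-\delta\lambda I$ for $0<\delta<1$. Since $\kappa_d/L$ is continuous in $\tau$, we may replace $(\tau,\lambda)$ by $((1-\delta)\tau,\delta\lambda)$, letting $\delta\to0$ at the end. So assume that
$$X_i=\langle v_i,g\rangle+\sqrt\tau\xi_i,\qquad X_j=m_j+\sqrt\lambda\xi_j,\quad m_j=\mu_j+\langle v_j,g\rangle\quad(j\ne i).$$
Here $g$ and $\xi$ are independent standard Gaussian vectors, $|v_i|^2=\rho$, and $|v_j|^2=1-\lambda$. Then $g=g^\perp+Sv_i$, with $g^\perp$ independent of $S$. Define
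$$F(y,g)=\frac{E\{N(y)\mid g\}}{dp(y)}=\frac1{dp(y)}\sum_{j\ne i}G_\lambda(y\mid m_j).$$

The function $G_\lambda(y\mid\cdot)$ is convex on $[-y,y]$. The next lemma shows that few conditional means fall outside this interval.

**Lemma 3.** *Fix $\theta\in(0,1)$. For large $d$, if $y\ge\theta L$ and $F(y+\lambda\theta L,g)\le2A$, then*
$$\#\{j\ne i:|m_j|>y-2\sqrt L\}\le d^{-\lambda\theta^2/2}\,dp(y).$$

*Proof.* Each such $j$ has $G_\lambda(y+\lambda\theta L\mid m_j)\ge d^{-\lambda\theta^2+o(1)}$, while $p(y+\lambda\theta L)\le d^{-2\lambda\theta^2}p(y)$. ∎

Approximate convexity is not enough by itself. If $F$ just touches the level $A$, a tiny perturbation can move the BH threshold far. The following lemma, proved in Appendix A, shows that this is unlikely.

**Lemma 4.** *Fix $A>1$, $c>0$ and $\lambda,\theta\in(0,1)$. For $\theta L\le z\le L$, let $\mathcal E_z$ be the set of $g$ such that*
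$$\sup_{|y-z|\le2\sqrt L}F(y,g)\ge A-d^{-c},\qquad\sup_{|y-z|\le\theta L}F(y,g)\le A+d^{-c}.$$
*Then $\Pr(\mathcal E_z)\to0$, uniformly in $z$, the means $\mu_j$, and the vectors $v_j$ with $|v_j|^2=1-\lambda$.*

Put $\eta=d^{-\lambda\varepsilon^2/8}$. Let $\mathcal A$ be the set of $g$ for which $S\in J$ and
$$\sup_{0\le y\le|S|-\sqrt L}F(y,g)\le A+\eta,\qquad\sup_{|y-|S||\le\sqrt L}F(y,g)\ge A-\eta.\tag{7}$$

Suppose that $S\in J$ and $g\notin\mathcal A$. Then $|T-|S||>\sqrt L$ with conditional probability $1-o(1)$, uniformly in $g$. This follows from (6) and Chernoff's bound, because $\eta^2d^\varepsilon\ge d^{\varepsilon/2}$. If the first condition in (7) fails, apply the bound at one violating $y$. If the second fails, apply it at each $z_r$ in the window.

In (5), the range $\{|s|\le L\}\setminus J$ contributes at most $4\varepsilon\kappa_d$ to the integral. The range $|s|>L$ contributes $O(1)$, because $V_T\le L+z_d+V_0$. Hence, by (4),
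$$\frac d\alpha\mathrm{FDR}_i\le\frac{\phi_\sigma(0)}2\,E\,\mathrm{Leb}\{s:g^\perp+sv_i\in\mathcal A\}+\{4\varepsilon+o(1)\}\kappa_d.\tag{8}$$

Fix $g^\perp$, and let $\mathcal S$ be the set of $s$ appearing in (8). Call $s\in\mathcal S$ *inner* if $\mathcal S$ contains points $s_-\le-|s|-2\varepsilon L$ and $s_+\ge|s|+2\varepsilon L$.

Let $[-t_-,t_+]$ be the smallest closed interval containing $\mathcal S\cup\{0\}$. A point that is not inner has $|s|\ge\min(t_-,t_+)-2\varepsilon L$. Such points therefore have measure at most $|t_+-t_-|+4\varepsilon L\le(1+4\varepsilon)L$.

Now let $s$ be inner and $|y-|s||\le\varepsilon L/2$. By (7), Lemma 3 applies at both $s_-$ and $s_+$ with $\theta=\varepsilon/2$. So at most $2\eta\,dp(y)$ coordinates have $|m_j|>y$ at either endpoint. The sum of $G_\lambda(y\mid m_j)$ over the other coordinates is convex along the segment, and is at most $(A+\eta)dp(y)$ at both ends. Thus
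$$F(y,g^\perp+sv_i)\le A+3\eta .$$
Together with (7), this gives $g^\perp+sv_i\in\mathcal E_{|n|}$, where $n$ is the integer nearest to $s$, $\theta=\varepsilon/3$ and $c=\lambda\varepsilon^2/9$.

The density of $S+n$ is bounded below on $[n-\frac12,n+\frac12]$. Therefore
$$\int_{n-1/2}^{n+1/2}\Pr(g^\perp+sv_i\in\mathcal E_{|n|})\,ds=O(1)\Pr(g+nv_i\in\mathcal E_{|n|}).$$
Translating $g$ changes only the means $\mu_j$, so Lemma 4 makes the right side $o(1)$, uniformly over the $O(L)$ relevant integers $n$. The inner points thus have expected measure $o(L)$.

Substitution in (8) gives $\mathrm{FDR}_i\le\{\frac12+6\varepsilon+o(1)\}\kappa_d\alpha/d$, uniformly over the model and $i\in I_0$. Summing over $I_0$ and letting $\varepsilon\to0$ completes the proof of Theorem 4. ∎

**Remark 2.** Theorem 4 concerns guarantees proportional to $\pi_0$, which is the form of the GSBH guarantee above. It does not assert that its examples have $\mathrm{FDR}>\alpha$. By Wei's dimension-free bound, the ratio can diverge in a Gaussian model at a fixed level only if $\pi_0\to0$.

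## 5 Consequences for Variable Selection

Consider a Gaussian linear model with known noise variance and nonsingular Gram matrix $\Gamma$. For the standardized least squares estimates, $1/\tau_i=\Gamma_{ii}(\Gamma^{-1})_{ii}$ is the variance inflation factor. Every positive definite correlation matrix $\Sigma$ arises in this way, by taking $\Gamma=\Sigma^{-1}$.

Over designs whose variance inflation factors are at most a fixed $\omega>1$, the worst value of $\mathrm{FDR}/(\pi_0\alpha)$ for BH at a fixed level therefore lies between
$$\left\{\tfrac12-o(1)\right\}\sqrt{(\omega-1)\log d/\pi}\qquad\text{and}\qquad1+\sqrt{(\omega-1)\log d/\pi}.$$
The first value is asymptotically exact if we also require $\lambda_{\min}(\Sigma)\ge\lambda$ for a fixed $\lambda\in(0,1/\omega]$.

The finite-sample bounds already separate at moderate sizes. For $d=100$, $\alpha=0.05$ and all $\tau_i=0.7$, the inflation bounds are approximately as follows.

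| Benjamini–Yekutieli | Ghosh–Sarkar (2026) | Theorem 1 | Theorem 3, first inequality |
|---|---|---|---|
| 5.2 | 3.6 | 2.4 | 1.4 |

## 6 Concluding Remarks

Each step from the Gaussian model to PLTDN has a cost that can now be stated to leading order. Keeping only the Gaussian residual doubles the worst inflation of BH. Keeping only PLTDN raises its order from $\sqrt{\log d}$ to $\log d$. In the residual model, GSBH is the largest step-up test that starts at $\alpha/d$ and has $\mathrm{FDR}\le\pi_0\alpha$.

Two questions are not settled here. The first is whether the constant $1/2$ persists when the $\tau_i$ are bounded below but $\lambda_{\min}(\Sigma)\to0$. Our results place it between $1/2$ and $1$. The second concerns the corresponding constants for $t$-tests.

## Appendix A

### A.1 Standard Facts

**Result 1.**

(i) The hazard $h$ is increasing, and $y\le h(y)\le y+1$ for $y\ge0$. On $(0,\infty)$ the ratio $h(y)/y$ decreases to 1, and $h'(y)\to1$ as $y\to\infty$. Also $p(y+t)\le e^{-yt-t^2/2}p(y)$ for $y,t\ge0$.

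(ii) For uniform $U$, the variable $V_y=\bar\Phi^{-1}\{U\bar\Phi(y)\}$ is standard normal conditioned to exceed $y$. It satisfies $0\le dV_y/dy=h(y)/h(V_y)\le1$, and $V_y-y$ decreases to 0 as $y\to\infty$.

(iii) (Chernoff.) Let $N$ be a sum of independent indicators, $n>0$ and $0<\delta\le1$. If $EN\le(1-\delta)n$, then $\Pr(N\ge n)\le e^{-\delta^2n/4}$. If $EN\ge(1+\delta)n$, then $\Pr(N\le n)\le e^{-\delta^2n/4}$.

(iv) (Maurey, 1991.) For a standard Gaussian vector $g$ and a Borel set $B$, we have $E\exp\{\mathrm{dist}(g,B)^2/4\}\le1/\Pr(B)$.

### A.2 Proof of Lemma 4

Suppose that $\Pr(\mathcal E_z)$ stays bounded away from zero along a sequence of models with $d\to\infty$. We will show that the mass of $F$ near $z$ then comes from nearly uncorrelated coordinates. That mass averages to a strictly larger value at two neighbouring thresholds, contradicting the upper bound in $\mathcal E_z$.

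Call a quantity *negligible* if it is $O(d^{-a})$ for some fixed $a>0$. Multiplication by $e^{O(L^{3/2})}=d^{o(1)}$ preserves this property. The letter $C$ denotes constants. Put
$$I=[z-\theta L/2,\ z+\theta L/2],\qquad I'=[z-2\sqrt L,\ z+2\sqrt L].$$
Let $\Omega=\{\max_j|\langle v_j,g\rangle|\le2L\}$ and $\mathcal E=\mathcal E_z\cap\Omega$. Since $\Pr(\Omega)\to1$, $\Pr(\mathcal E)$ is bounded away from zero.

**Step 0: A convex surrogate.** Replace each coordinate by the two one-sided coordinates $X_j$ and $-X_j$, and discard those with $|\mu_j|>5L$. From now on $j$ and $k$ index the at most $2d$ retained coordinates.

Let $\psi=\Phi$ on $[-4L,-1]$, and extend $\log\psi$ along its tangents at the two endpoints. Log-concavity of $\Phi$ and Result 1(i) give
$$\psi\ge\Phi,\qquad0<\psi'/\psi\le4L+1,\qquad\psi''\ge\psi\ \text{ almost everywhere}.$$
Define
$$f_j(y,g)=\frac{\psi\{(m_j-y)/\sqrt\lambda\}}{dp(y)},\qquad\tilde F=\sum_jf_j .$$

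For $y\in I$ and $g$ within distance $\sqrt L$ of $\mathcal E$, replacing $\psi$ by $\Phi$ changes $\tilde F$ negligibly. Indeed, arguments below $-4L$ have $\psi\le d^{-16}$, while $p(y)\ge d^{-3}$. The number of arguments above $-1$ is a negligible multiple of $dp(y)$, by Lemma 3 with $\theta/2$ at the nearby point of $\mathcal E$. Each of these has $\psi=e^{O(L)}$.

On $\mathcal E$, the discarded coordinates have $|m_j|>3L$. They contribute negligibly to $F$, by Lemma 3 when $m_j>3L$ and by Result 1(i) when $m_j<-3L$. Hence there is a negligible $\eta>0$ such that
$$\mathcal E\subset\mathcal K:=\{g:\sup_I\tilde F\le A+\eta\},\qquad\sup_{I'}\tilde F\ge A-\eta\ \text{ on }\mathcal E .$$
The set $\mathcal K$ is closed and convex.

Next define
$$O_j(y,g)=\sum_kf_k(y,g)|\langle v_j,v_k\rangle|,\qquad D_\delta(y,g)=\{j:O_j\le\delta\},\qquad F_\delta=\sum_{j\in D_\delta}f_j .$$
For $y,y'\in I$, both $\log f_j$ and $\log O_j$ change by at most
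$$CL(|y-y'|+|g-g'|)\tag{A1}$$
between $(y,g)$ and $(y',g')$.

With the index set $D=D_\delta(y,g)$ held fixed, the function $\sum_{j\in D}f_j(y,\cdot)$ is convex. Its squared gradient at $g$ is at most $CL^2\sum_{j\in D}f_jO_j\le CL^2\delta F_\delta$. Thus, for every $g'$,
$$\sum_{j\in D_\delta(y,g)}f_j(y,g')\ge F_\delta(y,g)-CL\sqrt{\delta F_\delta(y,g)}\,|g-g'|.\tag{A2}$$

**Step 1: Touching the level $A$ forces small correlations.** Put $\zeta=\eta^{1/3}$. Let $B_j$ be the set of $g\in\mathcal K\cap\Omega$ for which at least one of $g\pm\zeta v_j$ lies outside $\mathcal K$.

On each line $\{g_0+sv_j\}$, convexity confines $B_j$ to two intervals of $s$ of length $\zeta$. Within parameter distance $1/L$ of a point of $B_j$, the Gaussian density, $f_j(z,\cdot)$ and $\tilde F(z,\cdot)$ all change by bounded factors. Comparing the integral over each short interval with the integral over this larger one gives
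$$E\{f_j(z,g)\mathbb 1_{B_j}\}\le C\zeta L\,E\big[f_j(z,g)\mathbb 1\{\tilde F(z,g)\le C\}\big].$$
The sum over $j$ is $O(\zeta L)$. By Markov's inequality and (A1), $\sum_jf_j(y,g)\mathbb 1_{B_j}$ is negligible for all $y\in I'$, outside an event of probability $o(1)$.

Take $g\in\mathcal E$ outside that event, and choose $y^*\in I'$ with $\tilde F(y^*,g)\ge A-\eta$. Convexity and $\psi''\ge\psi$ imply $\psi(x+t)+\psi(x-t)-2\psi(x)\ge t^2\psi(x)$. If $g\notin B_j$, it follows that
$$\zeta^2\sum_kf_k(y^*,g)\langle v_j,v_k\rangle^2\le\tilde F(y^*,g+\zeta v_j)+\tilde F(y^*,g-\zeta v_j)-2\tilde F(y^*,g)\le4\eta .$$
By Cauchy–Schwarz, $O_j(y^*,g)\le C\sqrt\zeta$.

Round $y^*$ to a grid of mesh $L^{-2}$ in $I'$. By (A1), this changes each $f_j$ and $O_j$ by a factor $1+o(1)$. The grid has $O(L^{5/2})$ points. So there are a deterministic $y\in I'$, a negligible $\delta_1$, and a set $B\subset\mathcal E$ with $\Pr(B)\ge L^{-3}$, such that $F_{\delta_1}(y,g)\ge A-o(1)$ on $B$.

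**Step 2: The lower bound spreads to almost every $g$.** By Result 1(iv), a Gaussian point $g'$ lies within distance $\sqrt L$ of some $g\in B$ with probability $1-o(1)$. Then (A1) gives $D_{\delta_1}(y,g)\subset D_{\delta_2}(y,g')$ for a negligible $\delta_2$, and (A2) gives $F_{\delta_2}(y,g')\ge A-o(1)$. By Step 0 this remains true with $\Phi$ in place of $\psi$. Taking expectations,
$$\sum_j\beta_jw_j(y)\ge A-o(1),\tag{A3}$$
where
$$w_j(x)=\frac{\bar\Phi(x-\mu_j)}{dp(x)},\qquad\beta_j=\Pr\{O_j(y,g)\le\delta_2\mid X_j\ge y\}.$$

**Step 3: An upper bound at neighbouring thresholds.** Let $\delta$ be negligible and $y'\in I$. Applying (A2) with $g'$ the nearest point of $\mathcal K$ gives
$$(1-\sqrt\delta)F_\delta(y',g)\le A+\eta+CL^2\sqrt\delta\,\mathrm{dist}(g,\mathcal K)^2 .$$
Since $\Pr(\mathcal K)$ is bounded below, Result 1(iv) yields $EF_\delta(y',g)\le A+o(1)$.

Choose $t=\theta'L$, with $\theta'\in(0,\theta/4)$ fixed and so small that $\delta_3=\delta_2e^{2CLt}$ is negligible, where $C$ is the constant in (A1). The vector $g-v_j(X_j-\mu_j)$ is independent of $X_j$. By Result 1(ii), the laws of $g$ given $X_j\ge y$ and given $X_j\ge y\pm t$ can therefore be coupled within distance $t$. By (A1),
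$$\Pr\{O_j(y\pm t,g)\le\delta_3\mid X_j\ge y\pm t\}\ge\beta_j .$$
Since $\Phi\le\psi$, for each choice of sign
$$\sum_j\beta_jw_j(y\pm t)\le EF_{\delta_3}(y\pm t,g)\le A+o(1).\tag{A4}$$

**Step 4: The contradiction.** We have $(\log w_j)'(x)=h(x)-h(x-\mu_j)$. This is increasing in $\mu_j$, and equals $\{1+o(1)\}\mu_j$ uniformly for $x\in I$ and $|\mu_j|\le1$. Considering $|\mu_j|t\le2$ and $|\mu_j|t>2$ separately gives
$$\frac{w_j(y+t)+w_j(y-t)}{2w_j(y)}\ge\{1-o(1)\}\min\{\cosh(\mu_jt),3\},$$
uniformly in $j$.

Fix $a>0$ with $e^{2a}<A$. The coordinates with $|\mu_j|\le a/L$ have $w_j(y)\le e^{2a}/(2d)$, so they contribute at most $e^{2a}$ to (A3). For every other coordinate, the minimum above is at least $1+a'$, where $a'=\min\{\cosh(a\theta'),3\}-1>0$. Averaging the two inequalities in (A4) and using (A3), we obtain
$$A+o(1)\ge A+a'(A-e^{2a})-o(1).$$
This is impossible, and the lemma follows. ∎
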